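# From Gradient Estimation to Statistical Learning: The Sharp Sample Complexity of I.I.D. Data-Dependent Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds $n$ i.i.d. observations and may reuse them without limit to query the gradient of a smooth, strongly convex risk. Scaman et al. (2024) placed its minimax excess risk between two estimation errors, one for estimating a single gradient and one for estimating all gradients at once. We determine, up to universal constants, what these errors imply about learning. For arbitrary bounds on both, and every condition number $\kappa$ above a universal constant, an explicit multiscale formula gives the worst-case sample complexity. The upper bound is dimension-free and holds for every i.i.d. oracle. The lower bound allows unlimited queries and computation. When the mean square estimation error decays like $n^{-\alpha}$, the worst-case price of learning over estimation is of order $1$ for $\alpha<1$, $\log^2\kappa$ for $\alpha=1$, and $\kappa^{(\alpha-1)/2}$ for $\alpha>1$.

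## 1 INTRODUCTION

The gradient of a population risk $\mathcal L(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x,\xi)]$ is a mean. Much is known about estimating means from shifted, corrupted or otherwise indirect observations. How much of this knowledge carries over to minimizing $\mathcal L$?

Scaman et al. (2024) made the question precise with *data-dependent oracles*, whose randomness is drawn once and then shared by all queries. Let $\sigma_n$ be the best error for estimating one gradient from $n$ observations, and $\bar\sigma_n$ the best error for estimating all gradients simultaneously. For $\mu$-strongly convex risks, they bound the minimax excess risk $\varepsilon_n$ by

$$\frac{\sigma_n^2}{2\mu}\le\varepsilon_n\le\frac{\bar\sigma_n^2}{2\mu}.\tag{1}$$

The two sides agree for deterministic oracles. For i.i.d. oracles, they approach the left side by sample splitting, at the cost of dividing $n$ by $\kappa\log n$, or by $\kappa$ at the parametric rate. They suggest that reusing samples could remove this loss in supervised learning. The true loss for i.i.d. oracles was left open.

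More is known when each gradient call must be paid for separately. Feldman et al. (2017) reduce convex optimization to mean estimation with statistical queries, and Van Dessel and Glineur (2023) optimize accuracy schedules. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) combines many coarse estimates with a few accurate ones, and was applied to gradient methods by Asi et al. (2021) and Hu et al. (2021), among others. Following Jacot (2026), Paing and Jacot (2026) show that if a call of accuracy $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$, smooth convex minimization has the same order of cost as one accurate call.

Lower bounds that charge for calls do not apply to a learner who owns its data. Query and sample complexity can depend very differently on smoothness (Foster et al., 2019). Lower bounds for adaptive data analysis (Steinke and Ullman, 2015) do not apply either, because their queries are chosen by an adversary.

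**Contributions.**

- We give a **formula for the worst-case sample complexity** of learning in terms of arbitrary bounds on $(\sigma_k)$ and $(\bar\sigma_k)$. No power law or doubling condition is assumed.
- We prove a **lower bound under unlimited reuse**. It rests on a statistical experiment in which any $k$ observations see $k$ steps ahead of any fixed query, while no processing of $n$ observations gets more than $n$ steps from the origin.
- We give a **matching algorithm**. It reuses a pilot sample at coarse scales and uses every other observation once.
- We obtain the **sharp dependence on $\kappa$** for all polynomial rates. In particular, the factor $\kappa$ in Proposition 5 of Scaman et al. (2024) can be replaced by $\log^2\kappa$, and by nothing of smaller order.

**Outline of the paper.** Section 2 defines the model and the formula. Section 3 states the bounds, and Section 4 evaluates them. All proofs are in the appendix.

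**Notations.** Norms are Euclidean. The letters $c,C$ denote positive universal constants, and $c_\alpha,C_\alpha$ may depend on $\alpha$. For a vector $y$, $y_{>k}$ keeps the coordinates of index greater than $k$, and $\operatorname{prog}(y)$ is the index of the last nonzero coordinate, with $\operatorname{prog}(0)=0$.

## 2 PROBLEM SETUP

### 2.1 Statistical learning with i.i.d. oracles

We use the model of Scaman et al. (2024). A *problem* consists of a distribution $\mathcal D$ on a space $\Xi$, a class $\mathcal G$ of functions $\Xi\to\mathbb R^d$, and an oracle $\mathsf O(g,z)$ with a random seed $z$. For independent seeds, write

$$\mathsf O_n(g,z)=(\mathsf O(g,z_1),\dots,\mathsf O(g,z_n)).$$

The *supervised oracle* is $\mathsf O(g,\xi)=g(\xi)$ with $\xi\sim\mathcal D$. A problem is *translation invariant* if $\mathcal G$ is closed under adding constants $b\in\mathbb R^d$, and $\mathsf O(g+b,z)$ is a function of $\mathsf O(g,z)$ and $b$.

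A loss is *admissible* if $\nabla\ell_x=\nabla_x\ell(x,\cdot)$ lies in $\mathcal G$ for every $x$, and $\mathcal L$ is $\mu$-strongly convex and $L$-smooth with $\nabla\mathcal L(x)=\mathbb E_{\mathcal D}\nabla\ell_x$. We set $\kappa=L/\mu$, and write $x^*$ and $\mathcal L^*$ for the minimizer and the minimum.

The seeds are drawn once. A randomized algorithm then observes $\mathsf O_n(\nabla\ell_x,z)$ at any finite number of adaptively chosen points and returns $\hat x$.

### 2.2 Minimax excess risk and estimation errors

The minimax excess risk is $\varepsilon_n=\inf\sup\mathbb E[\mathcal L(\hat x)-\mathcal L^*]$, over algorithms and admissible losses. The *pointwise* and *uniform* estimation errors are

$$\sigma_k^2=\inf_\varphi\sup_{g\in\mathcal G}\mathbb E\|\mathbb E_{\mathcal D}g-\varphi(\mathsf O_k(g,z))\|^2,\qquad \bar\sigma_k^2=\inf_\varphi\mathbb E\sup_{g\in\mathcal G}\|\mathbb E_{\mathcal D}g-\varphi(\mathsf O_k(g,z))\|^2.$$

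We read the last supremum as a measurable envelope, so that it also bounds the error when $g$ depends on $z$. Both sequences are non-increasing, and $\sigma_k\le\bar\sigma_k$. The left side of (1) holds for translation-invariant problems (Scaman et al., 2024, Proposition 1).

### 2.3 Estimation profiles

**Definition 1 (Profile).** A *profile* is a pair of non-increasing sequences $(K_i)_{i\ge0}$ in $\{1,2,\dots\}$ and $(U_i)_{i\ge0}$ in $\{1,2,\dots,\infty\}$, with some $U_i$ finite. Let $\delta>0$ and $\delta_i=2^i\delta$. A problem *satisfies the profile at accuracy $\delta$* if $\sigma_{K_i}\le\delta_i$ for all $i$, and $\bar\sigma_{U_i}\le\delta_i$ whenever $U_i$ is finite.

Let $h=\lfloor\log_{16}\kappa\rfloor$, so that $4^h\le\sqrt\kappa<4^{h+1}$. Define

$$\Phi_I=\Big(\sum_{i\le h,\ i<I}2^i\sqrt{K_i}\Big)^2+4^h\sum_{h<i<I}K_i,\qquad \Psi=\min_{I\ge0}\,(U_I+\Phi_I).\tag{2}$$

The index $I$ is the scale at which the learner pays for uniform estimation. The first sum resembles Dudley's entropy sum, with sample complexity in place of entropy. The second charges about $\sqrt\kappa$ batches for each remaining scale.

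## 3 EXCESS RISK BOUNDS OF I.I.D. ORACLES

The next two theorems show that $\Psi$ is the worst-case number of observations needed for an excess risk of order $\delta^2/\mu$.

### 3.1 Lower bound under unlimited reuse

**Theorem 1.** *Let $\kappa\ge4096$ and $\delta>0$. For every profile and every $1\le n\le c\Psi$, some translation-invariant problem satisfies the profile at accuracy $\delta$ and has*

$$\varepsilon_n\ge c\,\delta^2/\mu.$$

*One may also require either of the following:*

*(a) $\sigma_k\le2^{-k}\delta$ for $k\ge K_0$, and $\bar\sigma_k\le2^{-k}\delta$ for $k\ge U_0$;*

*(b) the oracle is the supervised oracle, provided all $K_i,U_i\ge5$.*

The proof has a statistical part and a geometric part. For a differentiable convex $f:\mathbb R^D\to\mathbb R$, put $\phi=f+\frac12\|\cdot\|^2$ and

$$s_k(f)=\sup_y\|\nabla f(y)_{>\operatorname{prog}(y)+k}\|,\qquad \Gamma_N(f)=\min_{\operatorname{prog}(y)\le N}\phi(y)-\min_y\phi(y).$$

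Thus $s_k$ measures how much of the gradient lies more than $k$ coordinates ahead of the query, and $\Gamma_N$ is the cost of using only the first $N$ coordinates. The first proposition turns these quantities into an estimation error and an excess risk.

**Proposition 1.** *Let $f$ be convex, $\beta$-smooth and $G$-Lipschitz with $G>0$. Let $n,q\ge1$ be integers, $\omega\in(0,1)$, $\mu=1/2$ and $L\ge\beta+2$. Some translation-invariant problem satisfies*

$$\bar\sigma_1\le G+\omega,\qquad \sigma_k\le s_{qk}(f)+\omega\ \ (k\ge1),\qquad \bar\sigma_k\le2^{-k}\omega\ \ (k>n),$$

*and $\varepsilon_n\ge\Gamma_{qn}(f)-\omega$.*

Informally, each observation contains a device that converts a query along one hidden direction into an estimate of the next direction. The device works for every fixed query. However, its output lacks exactly the rare coordinates that the device reads, so it cannot be applied twice. A conservation law shows that no other use of the observations does better.

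**Proposition 2.** *Let $h\ge0$ and $I\ge1$ be integers, and define $\Phi_I$ by (2). There is a convex, $(256\cdot16^h)$-smooth and $(3\cdot2^I)$-Lipschitz function $f$ with*

$$s_{65K_0}(f)=0,\qquad s_{65K_j}(f)\le2^j\ \ (j<I),\qquad \Gamma_N(f)\ge\tfrac1{64}\ \ (N<\Phi_I/4).$$

These functions are multiscale versions of the chain of Nemirovski and Yudin (1983). We smooth by infimal convolution, as do Guzmán and Nemirovski (2015), and borrow the progress index from Arjevani et al. (2023).

### 3.2 Matching upper bound

**Theorem 2.** *Suppose a problem satisfies a profile at accuracy $\delta$. If $n\ge U_I+C\Phi_I$ for some $I$, and in particular if $n\ge C\Psi$, then*

$$\varepsilon_n\le C\,\delta^2/\mu.$$

Translation invariance is not needed here. Reserve $U_I$ seeds, called the *pilot*, and let $F_I(x)$ be their uniform estimate of $\nabla\mathcal L(x)$. Using only $F_I$, one can approximately minimize $\mathcal L+\frac\lambda2\|\cdot-u\|^2$ (Lemma 1). Call the result $\operatorname{Prox}(u,\lambda)$. For $i<I$, let each occurrence of $F_i(x)$ denote a pointwise estimate from $K_i$ unused seeds.

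The algorithm runs stages $j=I-1,\dots,0$. At stage $j$, set

$$m=\min(j+h,I),\qquad \Lambda_j=\sum_{j\le i\le j+h,\ i<I}2^{i-j}\sqrt{K_i},\qquad q_i=\min\Big\{1,\frac{2^{i-j}\Lambda_j}{4^h\sqrt{K_i}}\Big\}.$$

With new independent coins $B_i\sim\operatorname{Bernoulli}(q_i)$ at each call, use the multilevel estimate

$$\hat g(x)=F_m(x)+\sum_{i=j}^{m-1}\frac{B_i}{q_i}\big(F_i(x)-F_{i+1}(x)\big).\tag{3}$$

> **Algorithm 1: Multilevel descent with a reusable pilot**
>
> Set $T=512\cdot4^h$, $\eta=64/(\mu T)$, $\tau=1/(1+2\eta L)$ and $x\gets\operatorname{Prox}(0,0)$.
>
> For $j=I-1,\dots,0$:
>
> 1. Set $u_0=x_0=x$.
> 2. For $t=1,\dots,T$:
>    - If $j+h\ge I$, set $p_t=\operatorname{Prox}(u_{t-1},1/\eta)$. Otherwise set $p_t=\tau u_{t-1}+(1-\tau)x_{t-1}$.
>    - Compute $\hat g_t=\hat g(p_t)$. Set $u_t=u_{t-1}-\eta\hat g_t$ and $x_t=p_t-\hat g_t/L$.
> 3. Set $x\gets\frac1T\sum_tp_t$.
>
> Return $x$.

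The building blocks are known. Estimate (3) is randomized multilevel Monte Carlo. The two kinds of step are the proximal extragradient step of Solodov and Svaiter (1999) and the linear coupling of Allen-Zhu and Orecchia (2017), restarted as in Ghadimi and Lan (2013).

## 4 APPLICATIONS

Table 1 gives the factor by which the worst-case excess risk exceeds the pointwise estimation bound divided by $\mu$.

| Estimation errors | Scaman et al. (2024) | Sharp factor |
|---|---|---|
| $\sigma_k^2\le bk^{-\alpha}$, $\alpha<1$ | $(\kappa\log n)^\alpha$ | $1$ |
| $\sigma_k^2\le b/k$ | $\kappa$ | $\log^2\kappa$ |
| $\sigma_k^2\le bk^{-\alpha}$, $\alpha>1$ | $(\kappa\log n)^\alpha$ | $\kappa^{(\alpha-1)/2}$ |
| $\sigma_k^2\le b/k$ and $\bar\sigma_k^2\le Vb/k$ | $\min(V,\kappa)$ | $\log^2\min(V,\kappa)$ |

*Table 1: Orders of magnitude for large $n$, with a fixed bound on $\bar\sigma_1$.*

### 4.1 Polynomial estimation rates

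Let $\rho_\alpha$ equal $1$, $\log^2(2\kappa)$ or $\kappa^{(\alpha-1)/2}$ according as $0<\alpha<1$, $\alpha=1$ or $\alpha>1$.

**Corollary 1.** *If $\sigma_k^2\le a+bk^{-\alpha}$ for all $k$, with $a\ge0$ and $b>0$, then*

$$\varepsilon_n\le\frac{C_\alpha}{\mu}\Big(a+\rho_\alpha\,bn^{-\alpha}+\bar\sigma_1^2e^{-cn/\sqrt\kappa}\Big).$$

*Conversely, for $\kappa\ge4096$ and every $n\ge n_0(\alpha,\kappa)$, some translation-invariant problem has $\bar\sigma_1^2\le b$, $\sigma_k^2\le bk^{-\alpha}$ for all $k$, and $\varepsilon_n\ge c_\alpha\rho_\alpha bn^{-\alpha}/\mu$.*

**Comparison with the literature.** For $\alpha=1$, Proposition 5 of Scaman et al. (2024) has $\kappa$ in place of both $\rho_1$ and $\sqrt\kappa$. With unbiased gradients of bounded variance, accelerated stochastic approximation has no such factor in its statistical term (Ghadimi and Lan, 2013). Squared logarithms are familiar in multilevel upper bounds (Giles, 2008; Asi et al., 2021). Corollary 1 shows that for general oracles the squared logarithm is a statistical cost, which no amount of reuse removes.

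### 4.2 When learning is as easy as estimation

**Corollary 2.** *Let $0<\alpha<1$. If $\bar\sigma_1^2\le b$ and $\sigma_k^2\le bk^{-\alpha}$ for all $k\le n$, then $\varepsilon_n\le C_\alpha bn^{-\alpha}/\mu$ for every $\kappa$ and $d$.*

Suppose also that the problem is translation invariant and that $\sigma_n^2$ has order $bn^{-\alpha}$. Then (1) gives $\varepsilon_n=\Theta(\sigma_n^2/\mu)$ for that individual problem.

**Comparison with the literature.** The condition $\alpha<1$ corresponds to the condition $\gamma>2$ of Paing and Jacot (2026), through $\gamma=2/\alpha$. By Corollary 1, it cannot be relaxed even when repeated calls are free.

### 4.3 The value of uniform convergence

Uniform estimation often costs a factor $V$ more than pointwise estimation, where $V$ measures the complexity of the gradient class.

**Corollary 3.** *Let $V\ge2$, $\kappa\ge4096$ and $n\ge n_0(V)$. Over problems with $\sigma_k^2\le b/k$ and $\bar\sigma_k^2\le Vb/k$ for all $k$,*

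$$\sup\varepsilon_n=\Theta\Big(\frac{b\log^2\min(V,\kappa)}{\mu n}\Big).$$

## 5 CONCLUSION

For i.i.d. oracles, formula (2) is the best guarantee on learning that follows from upper bounds on the pointwise and uniform estimation errors. In the worst case, it suffices to reuse data only at scales where they estimate the gradient uniformly.

The lower bound is a worst case over problems with a given profile, so a particular problem may be easier. Its instances are artificial and have very large dimension. The corresponding law in a prescribed dimension is not determined here. Our upper bound uses convexity and does not cover Polyak–Łojasiewicz risks.

## A Proofs of Section 3.1

### A.1 Proof of Proposition 1

Subtract a constant so that $f(0)=0$, and put $N=qn$. We choose six parameters in the following order, each depending on the previous ones: $J$ large, $\tau$ small, $p\le1/2$ small, an integer $r$ large, an integer $M$ large, and a prime $Q$ large.

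**Step 1: the risks.** Give $\Omega=\{0,1\}^M$ the product Bernoulli$(p)$ measure, and call $1,\dots,M$ the *sites*. Identify $H=L^2(\Omega;\mathbb R^D)$ isometrically with $\mathbb R^d$. Let $E_i$ be the orthogonal projection of $H$ that averages over site $i$, and put

$$W=\frac1M\sum_iE_i,\qquad P=W^r.$$

Both operators are self-adjoint with spectrum in $[0,1]$. They fix constants and preserve means.

The hidden signs are $v(u,a)\in\{\pm1\}$, for $1\le u\le D$ and $a\in\Omega$. Set $v(0,a)=1$. The array $v$ acts on $H$ by coordinatewise multiplication. Define

$$f_v(x)=\mathbb E_af(y(a)),\qquad y=Pvx.$$

This function is convex, $\beta$-smooth and $G$-Lipschitz, with $|f_v(x)|\le G\|x\|$. Its gradient is $vP\nabla f(y)$, where $\nabla f$ is applied at each $a$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\chi(x)=\chi_0\Big(\frac1J\log\frac{\|x\|}{2G}\Big),\qquad \mathcal L_v(x)=\tfrac12\|x\|^2+\chi(x)f_v(x).$$

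Then $\chi=1$ for $\|x\|\le2G$, and $\chi=0$ for $\|x\|\ge R:=2Ge^J$. Moreover $\|\nabla\chi\|\le C/(J\|x\|)$ and $\|\nabla^2\chi\|\le C/(J\|x\|^2)$. Almost everywhere, the Hessian of $\mathcal L_v$ therefore differs from $\mathrm{Id}+\chi\nabla^2f_v$ by at most $C/J$. For large $J$, the risk $\mathcal L_v$ is $\frac12$-strongly convex and $(\beta+2)$-smooth, and

$$\|\nabla\mathcal L_v(x)-x-\chi(x)\nabla f_v(x)\|\le\omega/2.\tag{4}$$

**Step 2: the observations.** A *key* is a list of independent uniform sites: $r^3$ *block sites*, and one *link site* $i_s$ for each $s\in\{-D,\dots,1\}$. It reveals the products

$$v(u,a)\,v(u,a')\quad\text{if }a,a'\text{ differ only at its block sites},\tag{5}$$

$$v(u+s,a)\,v(u,a+e_{i_s})\quad\text{if }a_{i_s}=0\text{ and }u,\,u+s\in\{0,\dots,D\}.\tag{6}$$

We also share $v$ as a secret (Shamir, 1979). Encode the sign arrays injectively in $\mathbb F_Q$. The full parameter $\theta$ is a polynomial of degree at most $n$ over $\mathbb F_Q$ whose constant term encodes $v$.

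A seed $z$ consists of $q$ independent keys and an independent uniform $\zeta\in\mathbb F_Q\setminus\{0\}$. The observation $o(\theta,z)$ consists of $z$, the products revealed by its keys, and the share $\theta(\zeta)$.

To express this as a data-dependent oracle, take $\Xi=\{0,1,2,3\}$ and let $\mathcal D$ be the point mass at $0$. Choose distinct vectors $b_\theta\in H$ and set

$$\big(\ell_\theta(x,\xi)\big)_{\xi=0}^3=\big(\mathcal L_v(x),\ 0,\ \tfrac12\|x\|^2,\ \langle b_\theta,x\rangle\big).$$

Let $\mathcal G$ consist of all $g=\nabla_x\ell_\theta(x,\cdot)+b$. The difference $g(3)-g(1)$ determines $\theta$, so we may define

$$\mathsf O(g,z)=(g(1),g(2),o(\theta,z)).$$

This problem is translation invariant. An estimator knows $x$ and $b$, and must estimate $\nabla\mathcal L_v(x)$ from the observations. An algorithm run on $\ell_\theta$ returns a function of its own randomness and the $n$ observations, however many queries it makes.

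**Step 3: uniform estimation.** By (4), the estimate $x$ always has error at most $G+\omega$. This bounds $\bar\sigma_1$.

Any $n+1$ shares at distinct points determine $\theta$. For $k>n$ seeds, there are fewer than $n+1$ distinct points with probability at most $2^k(n/(Q-1))^{k-n}$, by a union bound over the positions of $k-n$ repeats. Use the estimate $x$ on that event, and the exact gradient otherwise. Since $k-n\ge k/(n+1)$, a large $Q$ gives $\bar\sigma_k\le2^{-k}\omega$ for all $k>n$.

**Step 4: pointwise estimation.** We show that $k$ keys give error at most $s_k(f)+\omega$. As $s_D(f)=0$, we may assume $k\le D$. Fix $v$ and $x$. We may assume $\|x\|\le R$, since otherwise the gradient is $x$.

Let $\hat W$ be the average of $E_i$ over the block sites of the first key. Put $\hat P=\hat W^r$ and $\hat y=\hat Pvx$. By (5), the operator $v\hat Pv$ is known, and hence so is $v\hat y$.

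For fixed $w\in H$ and a uniform site $i$,

$$\mathbb E\|(\hat P-P)w\|^2\le\frac{\|w\|^2}{r},\qquad \mathbb E\|(1-E_i)Pw\|^2\le\frac{\|w\|^2}{r}.\tag{7}$$

For the first bound, use $\mathbb E\|(\hat W-W)w\|^2\le\|w\|^2/r^3$, the bound $\|\hat W\|\le1$, and the identity $\hat P-P=\sum_{l<r}\hat W^l(\hat W-W)W^{r-1-l}$. The second expectation equals $\langle w,W^{2r}(1-W)w\rangle$, and $t^{2r}(1-t)\le1/r$ on $[0,1]$.

Let $S$ be the set of link sites of the $k$ keys, so that $|S|\le\nu:=D(D+2)$. Let $E_S=\prod_{i\in S}E_i$. The projections commute, so (7) gives $\mathbb E\|y-E_Sy\|^2\le\nu R^2/r$.

Write $a'\sim a$ if the two points agree outside $S$. Every $w\in H$ satisfies $\mathbb E_a\max_{a'\sim a}\|w(a')\|^2\le p^{-\nu}\|w\|^2$. Apply this to $\hat y-E_Sy$ and to $y-E_Sy$. Since $E_Sy$ is constant on each equivalence class,

$$\mathbb E\max_{a'\sim a}\|\hat y(a')-y(a)\|^2\le\frac{9\nu R^2}{p^\nu r},$$

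where the expectation is over the keys and $a$.

Call the keys and $a$ *good* if the link sites are distinct, $a$ vanishes on $S$, and $\|\hat y(a')-y(a)\|\le\tau$ for all $a'\sim a$. They fail to be good with probability at most

$$\pi_0=\frac{\nu^2}{M}+\nu p+\frac{9\nu R^2}{p^\nu r\tau^2}.$$

Suppose they are good. For $u,u'\in\{0,\dots,D\}$ with $u'\le u+k$, we know a product $v(u',a)v(u,a')$ for some known $a'\sim a$. If $u'\le u$, use (6) with $s=u'-u$. If $u'>u$, multiply $u'-u$ successive links with $s=1$, taken from different keys.

For $u\ge1$, multiply this product by the known number $v(u,a')\hat y_u(a')$. The result $Y_{u'u}$ satisfies

$$|Y_{u'u}-v(u',a)y_u(a)|\le\tau.$$

Let $t$ be the last $u$ with $|Y_{0u}|>2\tau$, or $0$ if there is none. Put $\tilde y_u=Y_{0u}\mathbf 1_{u\le t}$. Then $\operatorname{prog}(\tilde y)=t$ and $\|\tilde y-y(a)\|\le3\tau\sqrt D$.

We can now recover $v(u',a)$ for every $u'\le\min(t+k,D)$. If $t\ge1$, then $|y_t(a)|>\tau$, so $v(u',a)=\operatorname{sign}(Y_{u't}Y_{0t})$. If $t=0$, the known products with $u=0$ are the signs themselves. Define

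$$\hat w_{u'}(a)=v(u',a)\,\partial_{u'}f(\tilde y)\,\mathbf 1_{u'\le t+k}.$$

This vector is within $s_k(f)+3\beta\tau\sqrt D$ of $(v\nabla f(y))(a)$.

The estimator follows this recipe, with the decoded signs, whenever the link sites are distinct and $a$ vanishes on $S$. Otherwise it sets $\hat w(a)=0$. In every case $\|\hat w(a)\|\le G$. It outputs $x+\chi(x)\,v\hat Pv\,\hat w$. By (4), and by (7) applied to the fixed vector $\nabla f(y)$, its root mean square error is at most

$$s_k(f)+3\beta\tau\sqrt D+2G\sqrt{\pi_0}+G/\sqrt r+\omega/2.$$

Our choice of parameters makes this at most $s_k(f)+\omega$, uniformly in $v$ and $x$. Since $k$ seeds contain $qk$ keys, the bound on $\sigma_k$ follows.

**Step 5: the excess risk.** Draw $v$ uniformly, and draw the other coefficients of $\theta$ uniformly and independently. Given the $n$ seeds, the shares are independent of $v$.

Condition on seeds whose sites are all distinct, an event whose probability tends to $1$ as $M\to\infty$. Define the *charge*

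$$\operatorname{ch}(u,a)=u+\sum_{\text{the }N\text{ keys}}\ \sum_{s=-D}^1s\,a_{i_s}.$$

The two factors of every product in (5) and (6) have the same charge. Also $\operatorname{ch}(0,a)\le N$, since each key has only one positive shift.

Let $v'$ be obtained by flipping all signs of charge greater than $N$. The map $v\mapsto v'$ is a bijection that respects $v(0,\cdot)=1$ and preserves every revealed product. It therefore suffices to bound the average excess risk of an arbitrary point $x$ under $v$ and $v'$.

Let $\phi_N=\min_{\operatorname{prog}(y)\le N}\phi(y)\le0$. If $\|x\|>2G$, both risks are at least $\frac12\|x\|^2-G\|x\|\ge\phi_N$.

If $\|x\|\le2G$, put $\bar y=\mathbb E_a[\frac12((v+v')x)(a)]\in\mathbb R^D$. Since $P$ preserves means, Jensen's inequality gives

$$\tfrac12(\mathcal L_v(x)+\mathcal L_{v'}(x))\ge\phi(\bar y).$$

For $u>N$, the sign at $(u,a)$ is flipped whenever $a$ vanishes at all link sites. The remaining points $a$ have measure at most $\pi_1=N(D+2)p$. By Cauchy–Schwarz, $\|\bar y_{>N}\|\le2G\sqrt{\pi_1}$. Deleting these coordinates shows that $\phi(\bar y)\ge\phi_N-2G^2\sqrt{\pi_1}$.

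Finally, the minimizer $y^*$ of $\phi$ has norm at most $G$. Viewing it as a constant function on $\Omega$ gives $\min\mathcal L_v\le\mathcal L_v(vy^*)=\phi(y^*)$, and likewise for $v'$. The conditional expected excess risk is thus at least $\Gamma_N(f)-2G^2\sqrt{\pi_1}$. Excess risk is nonnegative for the other seeds, so small $p$ and large $M$ give the claim. ∎

### A.2 Proof of Proposition 2

Put $\beta=256\cdot16^h$. We construct a piecewise affine convex function $\psi$ and take its Moreau envelope

$$f(y)=\min_{y'}\Big\{\psi(y')+\frac\beta2\|y-y'\|^2\Big\}.$$

Then $f\le\psi$, the function $f$ is convex and $\beta$-smooth, and

$$w=\nabla f(y)\iff w\in\partial\psi(y-w/\beta).\tag{8}$$

Write $\Phi_I=A^2+B$, where $A$ is the first sum in (2).

**Case 1: $A^2\ge B$.** Let $\mathcal I$ be the set of $i\le h$ with $i<I$ and $\sqrt{K_i}\ge A/2^{h+2}$. The omitted indices contribute at most $A/2$ to $A$, so

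$$A':=\sum_{i\in\mathcal I}2^i\sqrt{K_i}\ge A/2.$$

Let $N_0=\lceil A^2\rceil$, so that $K_0\le N_0\le2A^2$. Put $D=2N_0$ and $\gamma=1/(128N_0)$, and define

$$w_t=\sum_{i\in\mathcal I}\frac{2^i}{\sqrt{K_i}}\mathbf 1_{\{t+1,\dots,t+K_i\}},\qquad \psi(y)=\max_{0\le t\le N_0}\big(\langle w_t,y\rangle-\gamma t\big).$$

The $i$-th summand of $w_t$ has norm $2^i$. Hence $\|w_t\|\le\min(2^{h+1},2^I)$, which gives the Lipschitz bound.

*The gap.* Each $w_t$ has coordinate sum $A'$. Evaluating at $y=-(A'/D)\mathbf 1$ gives $\min\phi\le-A'^2/(2D)\le-1/32$. If $\operatorname{prog}(y)\le N_0$, then $\langle w_{N_0},y\rangle=0$. The envelope of the last affine piece then gives

$$\phi(y)\ge-\gamma N_0-\frac{\|w_{N_0}\|^2}{2\beta}\ge-\frac1{64}.$$

So $\Gamma_N\ge1/64$ for all $N\le N_0$, which covers $N<\Phi_I/4$.

*The gradient tails.* Let $t_0=\operatorname{prog}(y)$. By (8), $w=\nabla f(y)$ is a convex combination of the $w_t$ that are active at $y-w/\beta$. For $t\ge t_0$, the value of piece $t$ there is $-\langle w_t,w\rangle/\beta-\gamma t$, and $0\le\langle w_t,w\rangle\le4^{h+1}$. Comparing an active $t>t_0$ with $t_0$ gives

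$$t-t_0\le\frac{4^{h+1}}{\beta\gamma}=\frac{2N_0}{4^h}\le64K_i\qquad\text{for all }i\in\mathcal I.$$

Thus the $i$-th summand of every active $w_t$ vanishes beyond $t_0+65K_i$. Beyond $t_0+65K_j$, only summands with $i<j$ remain. Their total norm is at most $2^j$, and there are none for $j=0$.

**Case 2: $B>A^2$.** Put $T=4^h$ and $D=B$. We use coordinates $y_{i,t}$ for $h<i<I$ and $1\le t\le T$, ordered by decreasing $i$ and then by increasing $t$. Place $y_{i,t}$ exactly $K_i$ positions after its predecessor, starting from position $0$. The last one is at position $B$. The function $\psi$ ignores all other coordinates.

Let $\gamma_i=2^i/(4T^2)$ and $m_i=\sum_{h<l\le i}2^l<2^{i+1}$, with $m_h=0$. Interpret $y_{I,T}$ as the constant $2^I/T$, and define

$$\psi(y)=\sum_{h<i<I}m_i\max\Big\{0,\ \max_{1\le t\le T}\big(y_{i+1,T}-y_{i,t}-\gamma_it\big)\Big\}.$$

Every subgradient $w$ satisfies $\|w\|\le\sqrt2\sum_im_i\le3\cdot2^I$ and $|w_{i,t}|\le2^{i+1}$.

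*The gradient tails.* The shift in (8) changes coordinate $(i,t)$ by at most $2^{i+1}/\beta=\gamma_i/32$. Let $(i,t)$ be the first used coordinate beyond $\operatorname{prog}(y)$. If there is none, there is nothing to prove.

At the shifted point, piece $t$ of block $i$ strictly exceeds every later piece of that block. In each later block $i'<i$, every nonzero piece is at most $\gamma_{i'}(\frac1{16}+\frac1{32}-1)<0$. So $\nabla f(y)$ vanishes beyond $(i,t)$.

This coordinate lies at most $K_i$ positions after $\operatorname{prog}(y)$. It can lie beyond $\operatorname{prog}(y)+K_j$ only if $i<j$, and its size is then at most $2^{i+1}\le2^j$. Hence $s_{K_j}\le2^j$ and $s_{K_0}=0$.

*The gap.* Let $\varrho=1+1/\beta$. Define $y^*$ to be zero on unused coordinates, and

$$y^*_{i,t}=\frac{2^i}{T}-\frac{\gamma_i}{\varrho}\Big(t-\frac{T+1}{2}\Big)\ge\frac78\cdot\frac{2^i}{T}.$$

At $y'=\varrho y^*$, the quantity $y'_{i,t}+\gamma_it$ does not depend on $t$ and is at most $(\varrho+\frac14)2^i/T$. On the other hand, $y'_{i+1,T}\ge\frac74\,2^i/T$. So all $T$ nonzero pieces of every block are active.

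Give piece $(i,t)$ the weight $y^*_{i,t}+m_{i-1}\mathbf 1_{t=T}$. These weights are nonnegative and sum to $m_i$ in block $i$. The resulting subgradient is $-y^*$. By (8), $\nabla f(y^*)=-y^*$, so $y^*$ minimizes $\phi$.

The coordinates $(h+1,t)$ with $t\ge T/2$ number at least $T/2$ and have positions at least $B/2>\Phi_I/4$. For $N<\Phi_I/4$, strong convexity gives

$$\Gamma_N\ge\frac12\|y^*_{>N}\|^2\ge\frac T4\Big(\frac78\cdot\frac{2^{h+1}}{T}\Big)^2=\frac{49}{64}.\qquad∎$$

### A.3 Proof of Theorem 1

Replacing $\ell(x,\xi)$ by $ab\,\ell(x/a,\xi)$ multiplies gradients by $b$, curvatures by $b/a$, and both $\varepsilon_n$ and $\delta^2/\mu$ by $ab$. We may therefore assume $\mu=1/2$ and $\delta=4$.

Since $\Phi_0=0$ and $\Phi_I\to\infty$, there is a least $I\ge1$ with $\Phi_I\ge\Psi/2$. For $i<I$, we have $U_i\ge\Psi-\Phi_i>\Psi/2\ge n$.

Increasing $h$ by one in (2) multiplies $\Phi_I$ by at most $8$, by the inequality $(a+b)^2\le2a^2+2b^2$. Apply Proposition 2 with $h-3\ge0$ in place of $h$. The resulting function has $\beta+2\le\kappa/2=L$, and $\Gamma_N\ge1/64$ for $N<\Psi/4096$. For small $c$, this covers $N=65n$.

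Apply Proposition 1 with $q=65$ and $\omega=2^{-n-8}$. It gives $\varepsilon_n\ge1/128$. The profile holds for the following reasons:

- For $i<I$, we have $\sigma_{K_i}\le2^i+\omega\le\delta_i$. Also $\bar\sigma_{U_i}\le\omega$ when $U_i$ is finite, because $U_i>n$.
- For $i\ge I$, both errors are at most $\bar\sigma_1\le3\cdot2^I+\omega\le\delta_i$.

For (a), use $\sigma_k\le\omega$ when $K_0\le k\le n$, and $\sigma_k\le\bar\sigma_k\le2^{-k}\omega$ when $k>n$.

For (b), we encode the observations in sample gradients. Add a coordinate, write $X=(x_0,x)$, and use the risk $\frac12x_0^2+\mathcal L_v(x)$. Assign distinct weights in $\{2^{-1},2^{-2},\dots\}$ to the finitely many possible observations, and let $w(\theta,z)$ be the weight of $o(\theta,z)$.

A data point is a seed $z$ with probability $1-\pi$, and a special symbol $\star$ with probability $\pi$. Set

$$\ell_\theta(X,z)=\tfrac12\|X\|^2+w(\theta,z)\big(x_0+\sqrt{1+\|x\|^2}\big),$$

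and define $\ell_\theta(X,\star)$ so that the expected loss is the prescribed risk. Let $\mathcal G$ consist of all $g=\nabla_X\ell_\theta(X,\cdot)+b$. The distances from $X+b$ to $g(z)$, to $\mathbb E_{\mathcal D}g$ and to $g(\star)$ are at most $1$, $G+1$ and $(G+2)/\pi$ respectively.

Consider $5\le k\le n+5$ samples. Suppose that none is $\star$ and that $z_1\ne z_2$. A nonzero difference of two powers of $2$ determines both powers. The differences of the added coordinates therefore reveal all the observations. The other coordinates of $g(z_1)-g(z_2)$ reveal $x$, and $g(z_1)$ then reveals $X+b$. We can thus run the estimators of Proposition 1.

To control the other outcomes, select one of the first five gradients that lies within distance $2$ of two others among them, or the first if none does. Project the estimate onto the ball of radius $G+4$ around the selected gradient. If decoding fails, return the center.

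If at most two of these five samples are $\star$, the ball contains the target. Projection then cannot increase the error, and bounds it by $2G+8$. Otherwise the error is $O((G+2)/\pi)$, on an event of probability at most $10\pi^3$. None of these events depends on $g$. Both mean square errors thus increase by at most $C(G+4)^2\big((n+5)\pi+1/Q\big)$.

This increase can be made arbitrarily small, and the profile inequalities above have slack. By monotonicity in $k$, the profile holds when all $K_i,U_i\ge5$. Finally, with probability at least $1-n\pi$ no sample is $\star$. All sample losses are then determined by the observations, so Step 5 applies unchanged. ∎

## B Proofs of Section 3.2

After doubling $\delta$, we may fix estimators that attain the profile bounds. Thus $F_i$ has root mean square error at most $\delta_i$ at any point chosen independently of its batch, and

$$\sup_x\|F_I(x)-\nabla\mathcal L(x)\|\le Z,\qquad \mathbb EZ^2\le\delta_I^2.$$

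The algorithm does not know $Z$. We first analyze it with an unlimited supply of seeds.

**Lemma 1.** *For any $u$ and $\lambda\ge0$, finitely many evaluations of $F_I$ give a point $p=\operatorname{Prox}(u,\lambda)$ with $\|\nabla\mathcal L(p)+\lambda(p-u)\|\le4Z+\delta_I$.*

*Proof.* Run gradient descent on $\mathcal L+\frac\lambda2\|\cdot-u\|^2$ with step $1/(L+\lambda)$, using $F_I$ in place of $\nabla\mathcal L$. Write $g_t$ and $\tilde g_t$ for the true and estimated gradients. By smoothness, step $t$ decreases the objective by at least $(\|g_t\|^2-Z^2)/(2(L+\lambda))$. The initial gap is at most $\|g_0\|^2/(2(\mu+\lambda))$. Hence

$$\min_{t<N}\|g_t\|^2\le Z^2+\kappa\|g_0\|^2/N.$$

Take $N=\lceil\kappa(1+\|\tilde g_0\|^2/\delta_I^2)\rceil$. As $\|g_0\|\le\|\tilde g_0\|+Z$, some iterate has $\|g_t\|\le2Z+\delta_I$. Returning the iterate with the smallest $\|\tilde g_t\|$ loses at most $2Z$ more. ∎

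**Lemma 2.** *At stage $j$, let $x$ be determined by the past, which includes the pilot. The error $e=\hat g(x)-\nabla\mathcal L(x)$ satisfies*

$$\|\mathbb E[e\mid\text{past}]\|\le\delta_j,\qquad \mathbb E\|e\|^2\le T\delta_j^2.$$

*The call uses at most $3\Lambda_j^2/4^h$ new seeds in expectation.*

*Proof.* The conditional mean of (3) telescopes to that of $F_j(x)$, which gives the first bound. The summands are conditionally independent, and $\mathbb E\|F_i(x)-F_{i+1}(x)\|^2\le9\delta_i^2$. Therefore

$$\mathbb E\|e\|^2\le\delta_j^2+\delta_m^2+9\sum_{i=j}^{m-1}\delta_i^2\Big(1+\frac{4^h\sqrt{K_i}}{2^{i-j}\Lambda_j}\Big)\le14\cdot4^h\delta_j^2.$$

The corrections use at most $\sum_i2q_iK_i\le2\Lambda_j^2/4^h$ seeds in expectation. The term $F_m$ uses none if $m=I$. Otherwise $m=j+h$, and it uses $K_m\le\Lambda_j^2/4^h$. ∎

**Lemma 3.** *If stage $j$ starts with expected excess risk $\Delta$, it ends with expected excess risk at most $\Delta/8+435\,\delta_j^2/\mu$.*

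*Proof.* Write $g_t=\nabla\mathcal L(p_t)$, $e_t=\hat g_t-g_t$ and $D_t=\frac12\|u_t-x^*\|^2$. Strong convexity gives $\mathbb ED_0\le\Delta/\mu$. By convexity, it suffices to bound $\mathcal E=\frac1T\sum_t\mathbb E[\mathcal L(p_t)-\mathcal L^*]$.

*Case $j+h\ge I$.* Put $r_t=g_t+(p_t-u_{t-1})/\eta$. Lemma 1 gives $\mathbb E\|r_t\|^2\le25\delta_I^2\le T\delta_j^2$. Since $p_t-u_t=\eta(r_t+e_t)$, we have $\mathbb E\|p_t-u_t\|^2\le4\eta^2T\delta_j^2$. Expanding squares gives

$$\eta\langle\hat g_t,p_t-x^*\rangle=D_{t-1}-D_t+\tfrac12\|p_t-u_t\|^2-\tfrac12\|p_t-u_{t-1}\|^2.$$

By strong convexity and the bias bound,

$$\mathbb E\langle\hat g_t,p_t-x^*\rangle\ge\mathbb E\Big[\mathcal L(p_t)-\mathcal L^*+\frac\mu2\|p_t-x^*\|^2-\delta_j\|p_t-x^*\|\Big]\ge\mathbb E[\mathcal L(p_t)-\mathcal L^*]-\frac{\delta_j^2}{2\mu}.$$

Summing over $t$ yields

$$\mathcal E\le\frac{\Delta}{\mu\eta T}+2\eta T\delta_j^2+\frac{\delta_j^2}{2\mu}\le\frac\Delta{64}+\frac{129\,\delta_j^2}{\mu}.$$

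*Case $j+h<I$.* Smoothness gives $\|g_t\|^2\le2L(\mathcal L(p_t)-\mathcal L(x_t))+\|e_t\|^2$. Hence

$$\eta\langle\hat g_t,u_{t-1}-x^*\rangle=D_{t-1}-D_t+\frac{\eta^2}{2}\|\hat g_t\|^2\le D_{t-1}-D_t+2\eta^2L(\mathcal L(p_t)-\mathcal L(x_t))+2\eta^2\|e_t\|^2.$$

The choice of $\tau$ gives $p_t-u_{t-1}=2\eta L(x_{t-1}-p_t)$. By convexity,

$$\eta\langle g_t,p_t-u_{t-1}\rangle\le2\eta^2L(\mathcal L(x_{t-1})-\mathcal L(p_t)).$$

The bias bound gives

$$-\eta\,\mathbb E\langle e_t,u_{t-1}-x^*\rangle\le\mathbb ED_{t-1}/T+\eta^2T\delta_j^2/2.$$

Add these three inequalities in expectation, and use $\mathcal L(p_t)-\mathcal L^*\le\langle g_t,p_t-x^*\rangle$. With $V_t=\mathbb E[D_t+2\eta^2L(\mathcal L(x_t)-\mathcal L^*)]$, we obtain

$$V_t+\eta\,\mathbb E[\mathcal L(p_t)-\mathcal L^*]\le(1+1/T)V_{t-1}+\tfrac52\eta^2T\delta_j^2.$$

Iterating gives $\eta T\mathcal E\le\mathrm e\,(V_0+\frac52\eta^2T^2\delta_j^2)$. Since $T\ge128\sqrt\kappa$,

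$$\mathcal E\le\mathrm e\Big(\frac\Delta{64}+\frac{128\kappa}{T^2}\Delta+\frac{160\,\delta_j^2}{\mu}\Big)\le\frac\Delta8+\frac{435\,\delta_j^2}{\mu}.\qquad∎$$

**Proof of Theorem 2.** By Lemma 1 with $\lambda=0$, the initial expected excess risk is at most $25\delta_I^2/(2\mu)$. By Lemma 3 and downward induction, it is at most $870\,\delta_j^2/\mu$ after stage $j$.

Let $A$ be the first sum in (2). Then

$$\Lambda_j\le2^{-j}A+\sum_{l=0}^h2^l\sqrt{K_{j+l}}\,\mathbf 1_{h<j+l<I}.$$

The triangle inequality in $\ell^2$, followed by Cauchy–Schwarz, gives

$$\sum_j\Lambda_j^2\le\Big(\sqrt{4/3}\,A+2^{h+1}\Big(\sum_{h<i<I}K_i\Big)^{1/2}\Big)^2\le6\Phi_I.$$

By Lemma 2, the expected number of seeds outside the pilot is at most $C\Phi_I$.

This number depends only on the coins $B_i$. Draw all coins in advance, conditioned on the number being at most twice its mean. By Markov's inequality the event has probability at least $1/2$. Excess risk is nonnegative, so conditioning at most doubles its expectation. The resulting algorithm always uses at most $U_I+C\Phi_I$ seeds. ∎

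## C Proofs of Section 4

For $k_0>0$, put $K_i=\lceil k_04^{-i/\alpha}\rceil$. Summing geometric series in (2) gives

$$\Phi_I\le C_\alpha k_0\rho_\alpha^{1/\alpha}+8\sqrt\kappa\,I,\qquad \Phi_{h+1}\ge c_\alpha k_0\rho_\alpha^{1/\alpha}.\tag{9}$$

The term $8\sqrt\kappa I$ accounts for rounding. It can be omitted if $k_04^{-i/\alpha}\ge1$ for all $i<I$, since rounding then at most doubles $K_i$.

For $k_0\ge1$, any problem given by Theorem 1(a) for this sequence satisfies

$$\sigma_k^2\le C_\alpha\delta^2(k_0/k)^\alpha\qquad\text{for all }k.\tag{10}$$

For $k\ge K_0$, this follows from (a). For $k<K_0$, take the least $i$ with $K_i\le k$. Then $k<k_04^{-(i-1)/\alpha}$, so $\sigma_k^2\le4^i\delta^2\le4\delta^2(k_0/k)^\alpha$.

**Proof of Corollary 1.** We may assume $\bar\sigma_1<\infty$. Take $k_0=c_\alpha n\rho_\alpha^{-1/\alpha}$ and $I=\lfloor cn/\sqrt\kappa\rfloor$. By (9), small constants ensure $1+C\Phi_I\le n$. Set

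$$\delta^2=a+bk_0^{-\alpha}+4^{-I}\bar\sigma_1^2.$$

The profile holds with $U_i=1$ for $i\ge I$ and $U_i=\infty$ otherwise. Theorem 2 gives the upper bound.

For the converse, take $k_0=C_\alpha n\rho_\alpha^{-1/\alpha}$, with $U_i=1$ for $i>h$ and $U_i=\infty$ otherwise. By (9), a large constant ensures $n\le c\Psi$. Apply Theorem 1(a) with $\delta^2=c_\alpha bk_0^{-\alpha}$. For large $n$, (10) gives $\sigma_k^2\le bk^{-\alpha}$, and $\bar\sigma_1^2\le4^{h+1}\delta^2\le b$. The excess risk is at least $c\delta^2/\mu$, as claimed. ∎

**Proof of Corollary 2.** Take $k_0=c_\alpha n\le n$ and $\delta^2=bk_0^{-\alpha}$. Let $I\ge0$ be least with $4^I\ge k_0^\alpha$. Then all $K_i\le n$, and the profile holds with $U_I=1$. The rounding term in (9) can be omitted, so $\Phi_I\le C_\alpha k_0$. For small $c_\alpha$ this gives $1+C\Phi_I\le n$ when $n\ge2$. When $n=1$, we have $I=0$ and the same inequality holds. Apply Theorem 2. ∎

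**Proof of Corollary 3.** Take $\alpha=1$, $k_0\ge V$ and $U_i=\lceil Vk_04^{-i}\rceil$. Write $\lambda=\log^2\min(V,\kappa)$. For every $I$,

$$U_I+\Phi_I\ge k_0\big(V4^{-I}+\min(I,h+1)^2\big)\ge ck_0\lambda.$$

For the last inequality, use the first term if $4^I\le\sqrt V$, and the second otherwise. Taking $I=\lceil\log_4V\rceil$ gives the reverse inequality up to a constant. Hence $\Psi=\Theta(k_0\lambda)$.

For the upper bound, apply Theorem 2 with $k_0=cn/\lambda$ and $\delta^2=b/k_0$. For the lower bound, apply Theorem 1(a) with $k_0=Cn/\lambda$ and $\delta^2=cb/k_0$. Inequality (10) gives $\sigma_k^2\le b/k$, and the same argument with $Vk_0$ in place of $k_0$ gives $\bar\sigma_k^2\le Vb/k$. Both choices satisfy $k_0\ge V$ for $n\ge n_0(V)$. ∎
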